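\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\IA}{I_{\mathcal A}}
\newcommand{\IB}{I_{\mathcal B}}
\newcommand{\IS}{I_{\mathcal S}}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{\textbf{The entanglement cost of simulating joint measurements:\\ product bases can be almost as costly as teleportation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter's measurement compression theorem, and its extension by Wilde, Hayden, Buscemi, and Hsieh to a receiver with quantum side information, concern a measurement on a system held by one party. When the measured system is itself divided between two parties, simulating the measurement can require entanglement. For two $d$-dimensional halves, teleportation always suffices and costs $\log d$ ebits per copy. The standard lower bounds count the entanglement that the measurement can create.

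We show that teleportation can be almost optimal for a measurement that creates no entanglement at all. For every large $d$, we construct an orthonormal basis of product states whose measurement costs at least $\log d-O(\sqrt{\log d\log\log d})$ ebits per copy. We also prove that teleportation is exactly optimal for every orthonormal basis whose marginals on one side are a degraded version of those on the other. In particular, the partial Bell measurement and the elegant joint measurement each cost exactly one ebit. The bounds concern the maximally mixed source and vanishing error. They allow collective operations on many copies and any finite number of rounds of classical communication. The proofs split the information gain of a measurement according to which party announces it, and they lead to a single-letter converse for every orthonormal basis.
\end{abstract}

\section{Introduction}

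A measurement turns a quantum system into classical data, and one way to understand it is to ask what resources are needed to reproduce those data. Winter answered this question for a system in one laboratory \cite{W04}. If Alice holds many copies of the system and shares enough common randomness with Bob, then she can give him the outcomes with $I(X;R)$ bits per copy. Here $X$ is the outcome and $R$ is a reference that purifies the source. The quantity $I(X;R)$ is therefore regarded as the \emph{information gain} of the measurement. Wilde, Hayden, Buscemi, and Hsieh extended this analysis to the case in which Bob holds a system entangled with Alice's \cite{WHBH12}.

In that work, Bob's system is a spectator: it helps him decode, but the measurement does not act on it. Suppose instead that the measurement acts on both systems. Classical communication may then fail to simulate it at any rate, and the first cost to determine is the entanglement. Alice can always teleport her $d$-dimensional system to Bob using $\log d$ ebits \cite{BBC93}. (Logarithms are base two.) When can they do substantially better?

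The natural guess is that a measurement with weakly entangled outcomes is cheap. Bennett \textit{et al.}\ showed that it need not be free \cite{BDF99}. They found an orthonormal basis of nine product states, the domino basis, that local operations and classical communication (LOCC) cannot measure, and they called the effect nonlocality without entanglement. Later work simplified their proof and bounded the error probability for other product bases \cite{KKB11,CLMO13}. Protocols that measure particular sets of product states more cheaply than teleportation appear in Refs.~\cite{BDF99,C08}.

Lower bounds on the cost have been harder to obtain. Bandyopadhyay, Brassard, Kimmel, and Wootters bounded it by the entanglement that the measurement can generate \cite{BBKW09}; see also Ref.~\cite{BRW10}. They determined the cost exactly for rank-one measurements invariant under all local Pauli operations, where it equals the average entanglement of the outcomes. However, a measurement in a product basis is a separable operation. Any argument that also applies to separable operations, or to operations that preserve positivity of the partial transpose, gives it the lower bound zero. We know of no published lower bound for a product basis that grows with the dimension.

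Our approach begins with a fact discussed in Ref.~\cite{WHBH12}: for an instrument with one Kraus operator per outcome, the information gain equals the average reduction in entropy. Applied to one round of an LOCC protocol, this says that whatever Alice's message reveals about Bob's reference is paid for in entanglement. A faithful simulation also has a secrecy property, since its messages cannot reveal more about the references than the outcome does. We find measurements for which secrecy forces Alice's messages to reveal essentially as much about Bob's reference as about her own. Our contributions are as follows, all for orthonormal bases and the maximally mixed source:

\begin{itemize}
\item Our main result is that nonlocality without entanglement can be maximal to leading order. For every large $d$, we construct a product basis of $\mathbb C^d\otimes\mathbb C^d$ whose entanglement cost is at least $\log d-O(\sqrt{\log d\log\log d})$ (Theorem~\ref{thm:product}). Thus a measurement that separable operations perform for free can need nearly as much entanglement as a measurement in a maximally entangled basis.

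\item We determine the cost exactly for \emph{degradable} bases, those in which one fixed channel maps Bob's marginal of every basis state to Alice's, possibly up to transposition. The cost is $\log d_A$, however weakly entangled the basis states are (Theorem~\ref{thm:degradable}).

\item We prove a single-letter lower bound on the cost of every basis (Theorem~\ref{thm:single}). It reduces the quantum problem on many copies to a classical problem on one copy, in which the number of rounds remains unbounded.
\end{itemize}

Each converse holds at every blocklength, including a single copy, with an explicit correction for the error. It needs only that the average error per copy be small, and it does not depend on the number of rounds.

\section{Simulation of joint measurements}

\subsection{Information processing task for joint measurement simulation}

Let $\Lambda=\{\psi_x\}_{x\in\mathcal X}$ be the rank-one projectors onto an orthonormal basis of $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. Alice holds $A$ and Bob holds $B$. The source is maximally mixed, with purification $\Phi^{R_AA}\otimes\Phi^{R_BB}$, where $\Phi$ is the standard maximally entangled state. Write $R=R_AR_B$. The ideal measurement produces the state
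\begin{equation}
\frac1{d_Ad_B}\sum_x|x\rangle\langle x|^X\otimes\theta_x^{R},\qquad \theta_x\equiv\psi_x^T. \label{eq:ideal}
\end{equation}

A protocol begins with $n$ copies of the source and a shared pure state whose entropy of entanglement is $nE$. Alice and Bob perform LOCC, and at least one of them outputs a sequence $\hat X^n$. The number of rounds, the message alphabets, and the local dimensions are finite but otherwise arbitrary. Common randomness is free, since it can be sent as a message.

\begin{definition}[Entanglement cost]
A sequence of protocols is a faithful simulation of $\Lambda$ if the trace distance between the state of $\hat X^nR^n$ and the $n$th tensor power of (\ref{eq:ideal}) tends to zero. The entanglement cost $E(\Lambda)$ is the infimum of the rates $E$ of faithful simulations.
\end{definition}

Our converses need less than faithfulness. Suppose that a referee chooses $X^n$ uniformly and gives the parties $\psi_{X_1}\otimes\cdots\otimes\psi_{X_n}$. We speak of an $(n,E,\epsilon)$ protocol when
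\[
\epsilon=\frac1n\sum_{i=1}^n\epsilon_i,\qquad \epsilon_i\equiv\Pr\{\hat X_i\neq X_i\}.
\]
Measuring each reference in the basis $\{\theta_x\}$ produces exactly this experiment. Hence $\epsilon\to0$ for a faithful simulation, and our lower bounds apply equally to distinguishing the basis states.

We put every protocol in a normal form that changes neither $E$ nor $\epsilon$. We refine each local instrument to have one Kraus operator per outcome, and we have the parties announce all outcomes, including $\hat X^n$. At the end, each party measures his or her entire laboratory in an orthonormal basis and announces the result. Let $M=M_1\cdots M_r$ be the messages, let $\mathcal A$ be the set of Alice's rounds, and let $\mathcal B$ be the set of Bob's. The global state conditioned on $M_{\le t}\equiv M_1\cdots M_t$ is pure for every $t$. We write $\omega$ for the final state of $MR^n$. Conditioned on $M$, the state of $R^n$ is pure.

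\subsection{Information gain and entanglement}

For a state that is classical on $M$, further systems $W$ and $C$, and a set $\mathcal S$ of rounds, define
\[
\IS(M;W|C)\equiv\sum_{t\in\mathcal S}I(M_t;W|CM_{<t}).
\]
This is a form of directed information \cite{M90}. Term by term, it is nonnegative, it obeys data processing in $W$, and it satisfies the chain rule
\begin{equation}
\IS(M;WW'|C)=\IS(M;W|C)+\IS(M;W'|CW). \label{eq:chain}
\end{equation}
Also, $\IA(M;W|C)+\IB(M;W|C)=I(M;W|C)$.

The next lemma is the source of all our bounds. Accounting for Holevo information and entanglement round by round goes back to Refs.~\cite{BHSS03,HOSS04}, where it is used to bound locally accessible information.

\begin{lemma}[Information balance]\label{lem:balance}
Every protocol in normal form satisfies
\begin{align}
nE&\ge \IA(M;R_B^n)_\omega+\IB(M;R_A^n)_\omega+H(R_A^n|M)_\omega \label{eq:balance1}\\
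&=n\log d_A-\left[\IA(M;R_A^n)_\omega-\IA(M;R_B^n)_\omega\right]. \label{eq:balance2}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde A$ and $\tilde B$ denote the two laboratories. Let $E_t$ be the average entropy of entanglement across the cut $R_A^n\tilde A:R_B^n\tilde B$ after round $t$. Then $E_0=nE$ and $E_r=H(R_A^n|M)_\omega$. If round $t$ is Alice's, then
\begin{align*}
E_{t-1}-E_t&=H(R_B^n\tilde B|M_{<t})-H(R_B^n\tilde B|M_{\le t})\\
&=I(M_t;R_B^n\tilde B|M_{<t})\\
&\ge I(M_t;R_B^n|M_{<t})_\omega .
\end{align*}
The first equality holds because the conditional states are pure. The second holds because Alice's instrument does not change the average state on Bob's side. The inequality follows from data processing, together with the fact that later rounds do not change the state of $M_{\le t}R^n$. Bob's rounds are symmetric, and summing over $t$ gives (\ref{eq:balance1}). The equality (\ref{eq:balance2}) follows from
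\[
n\log d_A=H(R_A^n)=\IA(M;R_A^n)+\IB(M;R_A^n)+H(R_A^n|M).
\]
\end{proof}

By (\ref{eq:balance2}), a protocol can improve on teleporting $A$ only to the extent that Alice's messages say more about her own reference than about Bob's.

\subsection{Reduction to the ideal reference states}

Let $\mathcal P$ be the channel that dephases $R$ in the basis $\{\theta_x\}$, and set
\[
\sigma\equiv(\mathrm{id}^M\otimes\mathcal P^{\otimes n})(\omega)=\sum_{m,x^n}P(m,x^n)\,|m\rangle\langle m|\otimes\theta_{x_1}\otimes\cdots\otimes\theta_{x_n}.
\]
Here $P(m,x^n)$ is the distribution of messages and labels in the referee's experiment. In $\sigma$, the messages depend on the references only through $X^n$, which is the secrecy property mentioned in the introduction. We now show that we can replace $\omega$ by $\sigma$. Define the increasing concave function
\[
g(\delta)\equiv(1+\delta)\log(1+\delta)-\delta\log\delta .
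\]

\begin{lemma}\label{lem:dephase}
Consider an $(n,E,\epsilon)$ protocol. Let $W_i$ be the output of a fixed channel applied to the $i$th copy $R_i$ of the reference, and let $|W|$ be its dimension. Then for every set $\mathcal S$ of rounds,
\[
\left|\IS(M;W^n)_\omega-\IS(M;W^n)_\sigma\right|\le n\left[4\sqrt\epsilon\log|W|+2g(2\sqrt\epsilon)\right].
\]
\end{lemma}

\begin{proof}
We change one copy at a time, as Leung and Smith do for channel capacities \cite{LS09}. Let $\omega_i$ be $\omega$ with the first $i$ references dephased. The projector
\[
\Pi=\sum_m|m\rangle\langle m|\otimes\theta^{R_i}_{\hat x_i(m)}
\]
has probability $1-\epsilon_i$ in $\omega_{i-1}$. Lemma~\ref{lem:gentle} gives $\|\omega_{i-1}-\Pi\omega_{i-1}\Pi\|_1\le2\sqrt{\epsilon_i}$. Dephasing $R_i$ leaves $\Pi\omega_{i-1}\Pi$ unchanged, so that $\frac12\|\omega_{i-1}-\omega_i\|_1\le2\sqrt{\epsilon_i}$.

By the chain rule,
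\[
\IS(M;W^n)=\IS(M;W_{\ne i})+\IS(M;W_i|W_{\ne i}).
\]
The first term is the same for $\omega_{i-1}$ and $\omega_i$. By Lemma~\ref{lem:continuity}, the second changes by at most $4\sqrt{\epsilon_i}\log|W|+2g(2\sqrt{\epsilon_i})$. Summing over $i$ and using concavity completes the proof.
\end{proof}

\section{Degradable measurements}

\subsection{Degradable measurement theorem}

Write $\psi_x^A$ and $\psi_x^B$ for the marginals of $\psi_x$. In analogy with degradable channels \cite{DS05}, we call $\Lambda$ \emph{degradable} if there is a quantum channel $\mathcal D$ from $B$ to $A$ such that
\[
\mathcal D(\psi_x^B)=\psi_x^A\ \text{ for all }x,\qquad\text{or}\qquad \mathcal D(\psi_x^B)=(\psi_x^A)^T\ \text{ for all }x .
\]

\begin{theorem}[Degradable measurements]\label{thm:degradable}
If the orthonormal basis $\Lambda$ is degradable, then $E(\Lambda)=\log d_A$. Moreover, every $(n,E,\epsilon)$ protocol for $\Lambda$ satisfies
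\[
E\ge\log d_A-4\sqrt\epsilon\log(d_Ad_B)-4g(2\sqrt\epsilon).
\]
\end{theorem}

\subsubsection{Examples}

Our first example is the basis of $\mathbb C^d\otimes\mathbb C^d$ consisting of
\[
|jj\rangle,\qquad (|jk\rangle\pm|kj\rangle)/\sqrt2\quad(j<k).
\]
The two marginals of each state are equal, so the cost is exactly $\log d$, although no basis state has more than one ebit. For $d=2$ this is the partial Bell measurement. Its outcomes have half an ebit on average, and it costs as much as the full Bell measurement.

Our second example is Gisin's elegant joint measurement on two qubits \cite{G19}. Its four states have marginals with Bloch vectors $\frac{\sqrt3}2\vec v_x$ and $-\frac{\sqrt3}2\vec v_x$, where the unit vectors $\vec v_x$ form a regular tetrahedron. Conjugation by the Pauli matrix $Y$ maps each marginal to the transpose of the other. The cost is therefore exactly one ebit, whereas each outcome has about $0.355$ ebits.

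\subsection{Achievability and converse for degradable measurements}

For achievability, Alice teleports $A$ and Bob performs $\Lambda$. This simulation is exact.

For the converse, let $\mathcal D'(\rho)=\mathcal D(\rho^T)^T$, which is also a channel. It maps $\theta_x^{R_B}$ to $\theta_x^{R_A}$ for all $x$, or else to $(\theta_x^{R_A})^T$ for all $x$. Thus $\mathcal D'^{\otimes n}$ maps $\sigma^{MR_B^n}$ to $\sigma^{MR_A^n}$, up to a transposition of all of $R_A^n$. Such a transposition changes no entropy $H(R_A^nM_{\le t})$, because $M$ is classical. Then
\begin{align*}
nE&\ge n\log d_A-\IA(M;R_A^n)_\omega+\IA(M;R_B^n)_\omega\\
&\ge n\log d_A-\IA(M;R_A^n)_\sigma+\IA(M;R_B^n)_\sigma-n\left[4\sqrt\epsilon\log(d_Ad_B)+4g(2\sqrt\epsilon)\right]\\
&\ge n\log d_A-n\left[4\sqrt\epsilon\log(d_Ad_B)+4g(2\sqrt\epsilon)\right].
\end{align*}
The first inequality is Lemma~\ref{lem:balance}. The second is Lemma~\ref{lem:dephase}, applied once with $W=R_A$ and once with $W=R_B$. The third is data processing under $\mathcal D'^{\otimes n}$. This proves Theorem~\ref{thm:degradable}.

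\section{A single-letter converse for joint measurements}

To treat product bases, we first reduce the problem to one copy.

\subsection{Single-letter converse theorem}

Fix a POVM on $R_A$ with outcome $U$ and a POVM on $R_B$ with outcome $V$. Applying them to (\ref{eq:ideal}) defines a joint distribution of $X$, $U$, and $V$, in which $U$ and $V$ are independent. Define
\begin{align}
J(M;U,V|C)&\equiv\IA(M;V|UC)+\IB(M;U|VC) \label{eq:J1}\\
&=I(M;UV|C)-\IA(M;U|C)-\IB(M;V|C) \label{eq:J2}\\
&=I(M;V|UC)+\IB(M;U|C)-\IB(M;V|C). \label{eq:J3}
\end{align}
Both equalities follow from (\ref{eq:chain}). The quantity $J$ measures how much each party's messages reveal about the other party's variable, given the speaker's own. It vanishes when each message is generated from the speaker's variable and the earlier messages.

\begin{definition}
A \emph{transcript} for $\Lambda$ is a finite sequence $M$ of finite random variables, with each round assigned to $\mathcal A$ or $\mathcal B$, such that $M-X-UV$ is a Markov chain and $X$ is a function of $M$. We let $J^*(\Lambda)$ be the infimum of $J(M;U,V)$ over all transcripts.
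\end{definition}

\begin{theorem}[Single-letter converse]\label{thm:single}
For every orthonormal basis $\Lambda$ and every choice of the two local POVMs, $E(\Lambda)\ge J^*(\Lambda)$. Moreover, every $(n,E,\epsilon)$ protocol satisfies
\[
E\ge J^*(\Lambda)-8\sqrt\epsilon\log(|U||V|)-\epsilon\log(d_Ad_B)-6g(2\sqrt\epsilon)-H_2(\epsilon),
\]
where $H_2$ is the binary entropy.
\end{theorem}

\subsubsection{Example}

In the domino basis \cite{BDF99}, each state is spread evenly over one of the five tiles
\[
\{0\}\times\{0,1\},\quad\{0,1\}\times\{2\},\quad\{2\}\times\{1,2\},\quad\{1,2\}\times\{0\},\quad\{1\}\times\{1\}.
\]
Let $U$ and $V$ be the outcomes in the computational bases. We show that $J^*\ge1/(36\ln2)>0.04$, using a concavity argument of the kind employed in information complexity \cite{BGPW13}. We work in nats.

Given any part of a transcript, the posterior of $(U,V)$ is constant on each tile. Let $w_j$ be its value on a cell of the $j$th tile. Define
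\[
\Gamma(w)=H(V|U),\qquad \Psi(w)=\Big(\sum_{j=1}^4 1/w_j\Big)^{-1},
\]
with $\Psi$ extended continuously to the boundary. We claim that $\Gamma-\Psi$ is concave. For positive $w$, differentiation in the direction $(s_jw_j)_j$ gives
\[
-\Gamma''=\sum_{u=0}^2\min_{\mu_u}\sum_{v}w_{j(u,v)}\,(s_{j(u,v)}-\mu_u)^2\equiv D,\qquad -\Psi''=2\Psi\operatorname{Var}(s).
\]
Here $j(u,v)$ is the tile containing $(u,v)$, and the variance refers to the distribution $(\Psi/w_j)_{j\le4}$. The squared steps of the sequence $s_1,\mu_0,s_2,\mu_1,s_4,\mu_2,s_3$ appear in $D$ with weights $2w_1,w_2,w_2,w_4,w_4,2w_3$. By Cauchy--Schwarz, the squared range of $s_1,\dots,s_4$ is at most $2D/\Psi$. A variance is at most a quarter of the squared range, so $-\Psi''\le D$, which proves the claim.

Each of Alice's rounds contributes to (\ref{eq:J1}) the expected decrease of $\Gamma$, which by the claim is at least the expected decrease of $\Psi$. Bob's rounds are the same after a quarter turn of the grid. Since $\Psi$ starts at $1/36$ and ends at zero, the bound follows.

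\subsection{Proof of the single-letter converse}

Apply the two POVMs to each copy of the reference. Then
\begin{align*}
nE&\ge\IA(M;V^n)_\omega+\IB(M;U^n)_\omega+I(U^n;V^n|M)_\omega\\
&=J(M;U^n,V^n)_\omega\\
&\ge J(M;U^n,V^n)_\sigma-n\left[8\sqrt\epsilon\log(|U||V|)+6g(2\sqrt\epsilon)\right].
\end{align*}
The first inequality follows from (\ref{eq:balance1}), data processing, and the bounds
\[
I(U^n;V^n|M)\le I(R_A^n;V^n|M)\le H(R_A^n|M),
\]
the second of which holds because $V^n$ is classical. The equality follows from (\ref{eq:J3}) and the identity $I(M;V^n|U^n)=I(M;V^n)+I(U^n;V^n|M)$, which holds because $U^n$ and $V^n$ are independent. The last inequality is Lemma~\ref{lem:dephase}, applied to each of the three terms in (\ref{eq:J2}).

From now on we work with $\sigma$, together with the labels $X^n$. The triples $(X_i,U_i,V_i)$ are independent and identically distributed. Let $C_i=U_{<i}V_{>i}$, a choice familiar from interactive source coding \cite{K85}. Since $C_iU_i=C_{i+1}V_{i+1}$, the chain rule gives the telescoping sum
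\begin{align}
\IB(M;U^n)-\IB(M;V^n)&=\sum_i\left[\IB(M;C_iU_i)-\IB(M;C_iV_i)\right]\nonumber\\
&=\sum_i\left[\IB(M;U_i|C_i)-\IB(M;V_i|C_i)\right]. \label{eq:telescope}
\end{align}
We also have
\begin{equation}
I(M;V^n|U^n)=\sum_iI(M;V_i|U_iC_iU_{>i})\ge\sum_iI(M;V_i|U_iC_i), \label{eq:super}
\end{equation}
where the inequality holds because $I(U_{>i};V_i|U_iC_i)=0$. Adding (\ref{eq:telescope}) and (\ref{eq:super}) and using (\ref{eq:J3}), we obtain
\[
J(M;U^n,V^n)\ge\sum_iJ(M;U_i,V_i|C_i).
\]

Now condition on any value of $C_i$. The triple $(X_i,U_i,V_i)$ keeps its distribution, and $M-X_i-U_iV_i$ is a Markov chain. Appending a round in which Alice announces $X_i$ therefore produces a transcript for $\Lambda$. By (\ref{eq:J1}), this round increases $J$ on average by $I(X_i;V_i|U_iC_iM)\le H(X_i|M)$. Hence
\[
J(M;U_i,V_i|C_i)\ge J^*(\Lambda)-H(X_i|M)\ge J^*(\Lambda)-\epsilon_i\log(d_Ad_B)-H_2(\epsilon_i),
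\]
where the last step is Fano's inequality. Summing over $i$ and using concavity of $H_2$ proves Theorem~\ref{thm:single}.

\section{Measurements in a product basis}

\subsection{Product basis theorem}

\begin{theorem}[Costly product bases]\label{thm:product}
There is a constant $c$ such that the following holds for all sufficiently large $d$. There is an orthonormal basis $\Lambda$ of $\mathbb C^d\otimes\mathbb C^d$, consisting of product states, for which
\[
\log d-c\sqrt{\log d\log\log d}\ \le\ E(\Lambda)\ \le\ \log d .
\]
Moreover, every $(n,E,\epsilon)$ protocol for $\Lambda$ satisfies
\[
E\ge(1-18\sqrt\epsilon)\log d-c\sqrt{\log d\log\log d}.
\]
\end{theorem}

The upper bound is teleportation. For the lower bound, we identify a property of tilings that makes $J^*$ large, and we then construct tilings with that property from polynomials.

A \emph{tiling} is a partition of a $d\times d$ grid into tiles $S_f\times T_f$, where each $S_f$ is a set of $k$ rows and each $T_f$ is a set of $k$ columns. The rows or columns of a tile need not be adjacent. There are $N^2$ tiles, where $N=d/k$. Enumerate $S_f=\{u_j(f)\}_{j=0}^{k-1}$ and $T_f=\{v_j(f)\}_{j=0}^{k-1}$. The product vectors
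\begin{equation}
|\psi_{f,\alpha,\beta}\rangle=\frac1k\Big(\sum_je^{2\pi\mathrm i\alpha j/k}|u_j(f)\rangle\Big)\otimes\Big(\sum_je^{2\pi\mathrm i\beta j/k}|v_j(f)\rangle\Big),\qquad 0\le\alpha,\beta<k, \label{eq:basis}
\end{equation}
form an orthonormal basis, because those with a given $f$ form an orthonormal basis of the subspace spanned by that tile.

Throughout this section, $U$ and $V$ are the outcomes in the computational bases, and $F$ is the tile label contained in $X$. Given $X$, the pair $(U,V)$ is uniform on tile $F$. Consequently, every transcript satisfies the Markov condition $M-F-UV$.

\begin{definition}
Let $0<\gamma\le1$, $1\le K\le d$, and $L\ge1$. A tiling is \emph{$(\gamma,K,L)$-spread} if, for every set $Z$ of fewer than $K$ rows, at most $L$ tiles satisfy $|S_f\cap Z|>\gamma k$, and the same is true for columns.
\end{definition}

\subsection{Converse for spread tilings}

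\begin{lemma}\label{lem:tiling}
The basis (\ref{eq:basis}) of a $(\gamma,K,L)$-spread tiling satisfies
\[
J^*\ge\log\frac{N^2}L-2\log\frac dK-6\gamma\log d-3\log\frac1\gamma-6 .
\]
\end{lemma}

The idea is to divide a transcript at the time when the true tile reaches posterior probability about $1/L$. About $\log(N^2/L)$ bits have been revealed by then. If Alice's messages had revealed much about her own row, they would have singled out a small set of rows containing most rows of the true tile. Only $L$ tiles can be covered by such a set, and each is still unlikely at the moment it becomes covered. The same holds for Bob, so nearly all of these bits must be charged to $J$.

\medskip
\begin{proof}
Put $\lambda=\gamma/(6L)$. If $N^{-2}>\lambda$, then the claimed bound is negative and there is nothing to prove. We therefore assume $N^{-2}\le\lambda$.

Let $M$ be a transcript. The tile $F$ is a function of $M$ and also a function of $(U,V)$, and $M-F-UV$ is a Markov chain. Hence $I(M;UV)=H(F)=2\log N$, and (\ref{eq:J2}) becomes
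\begin{equation}
J(M;U,V)=2\log N-\IA(M;U)-\IB(M;V). \label{eq:Jtile}
\end{equation}

\textbf{Small steps.} We first split the messages into weak ones, an idea used in Refs.~\cite{BDF99,KKB11}. Fix a round $t$ and a history $m_{<t}$, and let $q$ be the smallest nonzero value of $P(m_t|m_{<t})$. Using fresh randomness, attach to $m_t$ a uniform index with $\lceil P(m_t|m_{<t})/q\rceil$ possible values. Each resulting pair has conditional probability in $(q/2,q]$.

Announce the pair by repeatedly halving the set of candidates as evenly as possible, and pad with constant symbols to a fixed number of rounds. Assign all of these rounds to the original speaker. Each half contains at least a third of the candidates, so each new symbol has conditional probability at least $1/6$. The result is again a transcript, and by the chain rule the terms in (\ref{eq:Jtile}) are unchanged. We may thus assume that
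\begin{equation}
P(f|m_{\le t})\le6\,P(f|m_{<t})\qquad\text{for all }f\text{ and }t. \label{eq:small}
\end{equation}

Let $\tau_f$ be the first $t\ge1$ with $P(f|M_{\le t})>\lambda$, or $\infty$ if there is none. By (\ref{eq:small}) and the assumption on the prior,
\begin{equation}
P(f|M_{\le t})\le6\lambda\qquad\text{whenever }t\le\tau_f. \label{eq:light}
\end{equation}
The time $\tau\equiv\tau_F$ is finite because $M$ determines $F$. Let $W_t=U$ for $t\in\mathcal A$ and $W_t=V$ for $t\in\mathcal B$. Then
\begin{equation}
\IA(M;U)+\IB(M;V)=\Ex\sum_{t\le\tau}\imath_t+\Ex\sum_{t>\tau}\imath_t,\qquad \imath_t\equiv\log\frac{P(M_t|W_t,M_{<t})}{P(M_t|M_{<t})}. \label{eq:split}
\end{equation}

\textbf{The rounds after $\tau$.} We have
\begin{align}
\Ex\sum_{t>\tau}\imath_t&\le\Ex\sum_{t>\tau}\log\frac{P(M_t|F,M_{<t})}{P(M_t|M_{<t})}\nonumber\\
&=\Ex\sum_{t>\tau}\log\frac{P(F|M_{\le t})}{P(F|M_{<t})}\nonumber\\
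&=\Ex\log\frac1{P(F|M_{\le\tau})}\ \le\ \log\frac1\lambda . \label{eq:after}
\end{align}
For the first inequality, condition on $(F,U,V,M_{<t})$. This determines whether $t>\tau$, and by the Markov condition $M_t$ then has distribution $P(\cdot|F,M_{<t})$. The inequality is thus the nonnegativity of the relative entropy between this distribution and $P(\cdot|W_t,M_{<t})$. The first equality is Bayes' rule. The second holds because the sum telescopes and $P(F|M)=1$. The last inequality is the definition of $\tau$.

\textbf{The rounds up to $\tau$.} For each row $u$, define
\[
Y_t(u)\equiv\prod_{s\in\mathcal A,\ s\le t}\frac{P(M_s|U=u,M_{<s})}{P(M_s|M_{<s})},
\]
where a factor is one if its conditioning event has probability zero. Alice's rounds contribute $\Ex\log Y_\tau(U)$ to the first term in (\ref{eq:split}). For fixed $u$, the sequence $Y_t(u)$ is a nonnegative martingale with respect to the messages, and $Y_0(u)=1$. The maximal inequality gives
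\begin{equation}
\Pr\{\max_tY_t(u)>y\}\le1/y\qquad\text{for all }y>0. \label{eq:maximal}
\end{equation}
Put $y_0=d/(\gamma K)\ge1$ and define
\[
Z_t\equiv\{u:\max_{s\le t}Y_s(u)>y_0\}.
\]
These sets increase with $t$, and $Z_t$ is determined by $M_{\le t}$. By (\ref{eq:maximal}), $\Ex|Z_r|\le\gamma K$, so that
\begin{equation}
\Pr\{|Z_r|\ge K\}\le\gamma. \label{eq:large}
\end{equation}

Say that tile $f$ is \emph{covered} at time $t$ if $|S_f\cap Z_t|>\gamma k$, and let $\nu_f$ be the first such time. Let $\mathcal G_f$ be the event that $\nu_f$ is finite, $\nu_f\le\tau_f$, and $|Z_{\nu_f}|<K$. The event $\mathcal G_f\cap\{\nu_f=t\}$ is determined by $M_{\le t}$. Therefore
\begin{align}
\sum_f\Pr\{F=f,\ \mathcal G_f\}&=\sum_f\Ex\left[\mathbf 1_{\mathcal G_f}P(f|M_{\le\nu_f})\right]\nonumber\\
&\le6\lambda\,\Ex\sum_f\mathbf 1_{\mathcal G_f}\nonumber\\
&\le6\lambda L=\gamma . \label{eq:covered}
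\end{align}
The first inequality is (\ref{eq:light}). For the second, fix the value of $M$ and let $t^*$ be the last time with $|Z_t|<K$. Every $f$ for which $\mathcal G_f$ occurs is covered at time $t^*$, and the tiling is spread, so there are at most $L$ such tiles.

If $F$ is covered at time $\tau$, then either $\mathcal G_F$ occurs or $|Z_r|\ge K$. If $F$ is not covered at time $\tau$, then $U\in Z_\tau$ with conditional probability at most $\gamma$, because $U$ is uniform on $S_F$ given $(F,M)$. Combining these cases with (\ref{eq:large}) and (\ref{eq:covered}) gives
\[
\Pr\{U\in Z_\tau\}\le3\gamma .
\]

It remains to control large values of $Y^*\equiv\max_tY_t(U)$. Summing (\ref{eq:maximal}) over all rows gives $\Pr\{Y^*>y\}\le d/y$. Hence
\[
\Ex\max\{0,\log(Y^*/d)\}\le\int_0^\infty2^{-s}\,\mathrm ds=\log e .
\]
The following inequality holds pointwise:
\[
\log Y_\tau(U)\le\log y_0+\mathbf 1_{\{U\in Z_\tau\}}\log d+\max\{0,\log(Y^*/d)\}.
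\]
Taking expectations, we find
\begin{equation}
\Ex\log Y_\tau(U)\le\log\frac d{\gamma K}+3\gamma\log d+\log e. \label{eq:before}
\end{equation}
The same argument with columns bounds the contribution of Bob's rounds.

Finally, substitute (\ref{eq:after}) and two copies of (\ref{eq:before}) into (\ref{eq:split}), and then use (\ref{eq:Jtile}). The lemma follows because $\log6+2\log e<6$.
\end{proof}

\subsection{Construction of a spread tiling}

Let $p$ be an odd prime and let $\zeta$ generate the multiplicative group of $\mathbb F_p$. Choose positive integers $k$ and $\ell$ with $k+\ell-1\le(p-1)/2$. Label both rows and columns by $\{0,\dots,k-1\}\times\mathbb F_p^\ell$, so that the grid has side $kp^\ell$. The tiles are labeled by the polynomials $f\in\mathbb F_p[z]$ of degree less than $2\ell$, with
\begin{align*}
u_j(f)&=\big(j;\ f(\zeta^j),\,f(\zeta^{j+1}),\dots,f(\zeta^{j+\ell-1})\big),\\
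v_j(f)&=\big(j;\ f(-\zeta^j),\,f(-\zeta^{j+1}),\dots,f(-\zeta^{j+\ell-1})\big).
\end{align*}
Thus Alice holds the values of $f$ on a window of $\ell$ points, in superposition over $k$ windows, and so does Bob. Since $-1=\zeta^{(p-1)/2}$, Alice's windows are disjoint from Bob's. A row and a column therefore specify values at $2\ell$ distinct points, and exactly one $f$ interpolates them. We have a tiling with $N=p^\ell$.

The rows of a tile are the symbols of a folded Reed--Solomon codeword with overlapping windows. The next lemma is a version of the list-recovery argument of Guruswami and Rudra \cite{GR08} and of Guruswami, Umans, and Vadhan \cite{GUV09}. We include the proof for completeness.

\begin{lemma}\label{lem:spread}
Let $0<\gamma\le1$, and let $h$ be a positive integer with $2\ell^2h\le\gamma k$. Then this tiling is $(\gamma,h^\ell,p^\ell)$-spread.
\end{lemma}

\begin{proof}
Let $Z$ be a set of fewer than $h^\ell$ rows. The polynomials in $\ell$ variables over $\mathbb F_p$ with degree less than $h$ in each variable form a space of dimension $h^\ell$. Hence a nonzero such polynomial $Q$ vanishes at $y$ for every $(j;y)\in Z$.

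Suppose that $|S_f\cap Z|>\gamma k$. The polynomial
\[
Q\big(f(z),f(\zeta z),\dots,f(\zeta^{\ell-1}z)\big)
\]
has degree less than $2\ell^2h\le\gamma k$, and it has more than $\gamma k$ distinct roots of the form $\zeta^j$. It is therefore zero.

Let $\xi$ be a root of $z^{p-1}-\zeta$ in the algebraic closure of $\mathbb F_p$. Then $\xi^{p^j}=\zeta^j\xi$ for every $j$. It follows that $\xi$ has degree $p-1$ over $\mathbb F_p$ and that $f(\zeta^j\xi)=f(\xi)^{p^j}$. Thus $f(\xi)$ is a root of the univariate polynomial
\[
Q\big(z,z^p,\dots,z^{p^{\ell-1}}\big).
\]
Since $h\le p$, distinct monomials of $Q$ give distinct powers of $z$, so this polynomial is nonzero and has degree less than $p^\ell$. The value $f(\xi)$ determines $f$, because $\deg f<2\ell\le p-1$. Hence there are at most $p^\ell$ such tiles. For columns the proof is the same, with the roots $-\zeta^j$.
\end{proof}

\subsection{Proof of the product basis theorem}

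Given a large $d$, put
\[
\ell=\Big\lceil\sqrt{\log d/\log\log d}\,\Big\rceil,\qquad y=(3d)^{1/(\ell+1)}.
\]
The prime number theorem with its classical error term provides a prime $p$ in $[y,(1+1/\ln y)y]$. For large $d$ we have $\ln y\ge\ell+1$, and so $3d\le p^{\ell+1}\le3ed$. Set
\[
k=\lfloor d/p^\ell\rfloor,\qquad d_0=kp^\ell,\qquad\gamma=1/\ell,\qquad h=\lfloor k/(2\ell^3)\rfloor .
\]
For large $d$ we then have
\[
p/9\le k\le p/3,\qquad k+\ell-1\le(p-1)/2,\qquad h\ge p/(36\ell^3)\ge1 .
\]
Let $\Lambda_0$ be the basis (\ref{eq:basis}) of the polynomial tiling, in local dimension $d_0$. We obtain
\begin{align*}
J^*(\Lambda_0)&\ge\ell\log p-2\log k-2\ell\log(p/h)-\frac6\ell\log d_0-3\log\ell-6\\
&\ge\log d-15\log p-2\ell\log(36\ell^3)-3\log\ell-6\\
&=\log d-O\big(\sqrt{\log d\log\log d}\big).
\end{align*}
The first inequality combines Lemmas~\ref{lem:tiling} and~\ref{lem:spread}. The second uses $k\le p$, $d_0\le d\le p^{\ell+1}$, and $\ell+1\le2\ell$. The last line holds because both $\log p$ and $\ell\log\ell$ are $O(\sqrt{\log d\log\log d})$.

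To reach dimension $d$, place $\Lambda_0$ in a $d_0\times d_0$ corner of the grid and add the computational basis states of all remaining cells. Call the resulting product basis $\Lambda$. Let $G$ be the bit, determined by $X$, that equals one on the corner. Then $\Pr\{G=1\}=(d_0/d)^2\ge1-2/k$. Conditioned on $G=1$, a transcript for $\Lambda$ is a transcript for $\Lambda_0$. Applying (\ref{eq:flag}) to both terms of (\ref{eq:J1}), we get
\[
J(M;U,V)\ge J(M;U,V|G)-2\ge(1-2/k)J^*(\Lambda_0)-2 .
\]
Since $k\ge\log d$ for large $d$, it follows that $J^*(\Lambda)\ge\log d-O(\sqrt{\log d\log\log d})$.

We now apply Theorem~\ref{thm:single} with $|U|=|V|=d_A=d_B=d$. The terms proportional to $\log d$ total at most $18\sqrt\epsilon\log d$. The terms $6g(2\sqrt\epsilon)+H_2(\epsilon)$ are bounded by an absolute constant, which we absorb into $c$. This proves Theorem~\ref{thm:product}.

\section{Conclusion}

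We have studied the simulation of a measurement in an orthonormal basis when the measured system is shared between two parties. The information gain that sets the communication cost in Refs.~\cite{W04,WHBH12} also controls the entanglement cost, once it is divided according to who speaks and whose reference is revealed. This gave the exact cost of every degradable basis and a single-letter converse for all bases. It also showed that a product basis can cost $(1-o(1))\log d$ ebits per copy, so that the entanglement of the outcomes can be a very poor guide to the cost of a measurement.

Several questions remain. How small can the gap to $\log d$ be for a product basis? Can a separable measurement with only two outcomes be equally costly? Our proofs use the purity of the states $\theta_x$ and do not cover that case. We also do not know the exact cost of the domino basis, or when the bound in Theorem~\ref{thm:single} is tight. Finally, it would be interesting to find the full trade-off among entanglement, classical communication, and common randomness for degradable measurements.

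\appendix

\section{Useful lemmas}

\begin{lemma}[Gentle operator lemma \cite{W99}]\label{lem:gentle}
If $\rho$ is a state and $\Pi$ is a projector with $\operatorname{Tr}\{\Pi\rho\}\ge1-\epsilon$, then $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt\epsilon$.
\end{lemma}

The next lemma applies the method of Alicki and Fannes \cite{AF04}, in Winter's form \cite{W16}, to all rounds at once. Applying it to each round separately would give a bound that grows with the number of rounds.

\begin{lemma}[Continuity of directed information]\label{lem:continuity}
If $M$ and $G$ are classical, then
\begin{equation}
\left|\IS(M;W|CG)-\IS(M;W|C)\right|\le H(G). \label{eq:flag}
\end{equation}
If $\rho$ and $\rho'$ are states of $MWC$ that are classical on $M$, and $\frac12\|\rho-\rho'\|_1\le\delta$, then
\[
\left|\IS(M;W|C)_\rho-\IS(M;W|C)_{\rho'}\right|\le2\delta\log|W|+2g(\delta).
\]
\end{lemma}

\begin{proof}
Expanding $\IS(M;WG|C)$ in two ways gives
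\[
\IS(M;W|CG)-\IS(M;W|C)=\IS(M;G|CW)-\IS(M;G|C).
\]
Each term on the right lies between zero and the corresponding sum over all rounds. That sum is a conditional mutual information with the classical variable $G$, so it is at most $H(G)$. This proves (\ref{eq:flag}).

For the second claim, write $\phi(\rho)=\IS(M;W|C)_\rho$, and note that $0\le\phi\le2\log|W|$. Since $g$ is increasing, we may assume that $\frac12\|\rho-\rho'\|_1=\delta>0$. Then $\rho-\rho'=\delta(\rho_+-\rho_-)$ for states $\rho_\pm$ that are classical on $M$, and we can define
\[
\mu\equiv\frac{\rho+\delta\rho_-}{1+\delta}=\frac{\rho'+\delta\rho_+}{1+\delta}.
\]
Apply (\ref{eq:flag}) to each of these two mixtures, with $G$ recording the component. Both $\phi(\rho)+\delta\phi(\rho_-)$ and $\phi(\rho')+\delta\phi(\rho_+)$ are then within $(1+\delta)H_2(\delta/(1+\delta))=g(\delta)$ of $(1+\delta)\phi(\mu)$. Subtracting gives the claim.
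\end{proof}

\end{document}
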